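# Simultaneous inference for the whole robust correlogram based on forward ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** A correlogram is read as a whole, but the distribution theory for its robust versions covers one lag, or a fixed number of lags. Montañés and Ruiz (2026) propose three robust estimators based on ratios of observations and give their limits at a single lag of a white noise. We prove a joint Gaussian approximation for lags $1,\dots,H$ in a sample of size $T$, with error at most $C(T-H)^{-\kappa}$ over all rectangles. The autocorrelations need not be zero, the centre may be estimated, and the series may be conditionally heteroscedastic and contaminated by outliers. The approximation is valid whenever $T-H\to\infty$. For two of the three estimators, this condition is also necessary and no moments are assumed. We obtain simultaneous confidence bands over the same range of lags, and a Gumbel limit for the largest error over all $T-1$ lags.

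## 1 Introduction

Outliers can hide serial dependence or create it, so the sample correlogram is often replaced by a robust one; see, for example, Ma and Genton (2000). Building on Hurwicz (1950) and Reschenhofer (2019), Montañés and Ruiz (2026), hereafter MR, construct three such correlograms from the ratios $y_t/y_{t-h}$: a median, a Quasi-Maximum Likelihood (QML) estimator and a plug-in estimator. Their Theorems 3.1–3.3 give normal limits at one fixed lag, for white noise with known mean. They conjecture normality at non-zero autocorrelations, and they leave open the joint distribution across lags and the effect of conditional heteroscedasticity.

More is known about sample autocorrelations. Hassler, Pohle and Zahn (2025) construct simultaneous bands for a fixed number $H$ of lags. Xiao and Wu (2014) allow $H=O(T^\eta)$ for some $\eta<1$, at the price of more than four moments.

In this paper, we settle these three questions of MR for symmetric short-memory processes, and we remove the restriction on the number of lags. Theorem 3.1 bounds the error of the joint Gaussian approximation in terms of $T-H$ alone, which is the number of ratios available at the last lag. The bound contains no factor growing with $H$, not even a logarithm. We also show that the constants of MR are specific to Gaussian noise, and that outside the Gaussian case the estimators may converge to something other than the autocorrelation.

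Section 2 reviews the available results and defines the estimators. Section 3 proves the Gaussian approximation, and Section 4 derives the bands. Section 5 verifies the assumptions for contaminated ARMA–GARCH models and discusses special cases. Section 6 concludes.

## 2 The correlogram: Estimators and available inference

### 2.1 Sample autocorrelations

For fixed $H$, joint normality is classical; see Anderson and Walker (1964), Hannan (1976) and, for non-linear processes, Romano and Thombs (1996). For growing $H$, the closest result to ours is the Gumbel limit of Xiao and Wu (2014); see also Braumann, Kreiss and Meyer (2021) for the bootstrap. Xiao and Wu allow slower decay of the dependence than we do, but they exclude infinite fourth moments and lags proportional to $T$.

### 2.2 Robust estimators based on order statistics and signs

Lévy-Leduc et al. (2011) derive the limit of the Ma–Genton autocovariance at a fixed lag of a Gaussian process, with short or long memory. Yeh, Rice and Dubin (2022) treat a fixed number of spherical autocorrelations of independent data, with an estimated centre.

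### 2.3 Estimators based on ratios

Let
$$z(u,v)=\operatorname{sgn}(uv)\frac{\min(|u|,|v|)}{\max(|u|,|v|)},\qquad w(u,v)=\frac{2uv}{u^2+v^2},$$
where undefined ratios are set to zero. The three estimators correspond to the scores
$$\psi_M=\operatorname{sgn}(u/v-\vartheta),\qquad \psi_Q=\frac{w-\vartheta}{1-\vartheta w},\qquad \psi_P=z-g(\vartheta).$$
The parameter set $\Theta$ is $\mathbb R$ for the median and $(-1,1)$ otherwise. The derivative of the Cauchy log-likelihood of MR is $\psi_Q/(1-\vartheta^2)$. We use all the ratios, rather than the thinned sample of their Theorem 3.2.

The function $g$ is either the exact link
$$g(\vartheta)=\vartheta+\frac{\sqrt{1-\vartheta^2}}{\pi}\log\frac{1-\vartheta}{1+\vartheta},$$
or the inverse of MR's approximation $\tanh(2.745z+1.034z^3)$. Both are odd and smooth, have positive derivative, and take every value in $(-1,1)$.

From now on, $\psi(u,v;\vartheta)$ is any one of the three scores. Given a centre $\hat\mu$, put $n_h=T-h$ and
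$$\hat W_h(\vartheta)=n_h^{-1/2}\sum_{t=h+1}^T\psi(y_t-\hat\mu,\,y_{t-h}-\hat\mu;\vartheta).$$
This function is non-increasing. The estimator $\hat\rho(h)$ is a point of the closure of $\Theta$ such that $\hat W_h\ge0$ to its left and $\hat W_h\le0$ to its right.

## 3 Joint distribution of the ratio estimators at all lags

### 3.1 Assumptions

Write $x_t=y_t-\mu$, $X_{t,h}=(x_t,x_{t-h})$ and $N=T-H$. Constants $C$ never depend on $T$, $H$ or the lags. The symbol $O(m^{-\infty})$ means $O(m^{-a})$ for every $a>0$.

**A1 (dependence).** We have $x_t=F(e_t,e_{t-1},\dots)$ with i.i.d. inputs $e_t$. There are approximants $x_t^{(m)}=F_m(e_t,\dots,e_{t-m+1})$ with $E\min(1,|x_t-x_t^{(m)}|)=O(m^{-\infty})$.

This is near-epoch dependence in probability; see Dehling et al. (2017).

**A2 (densities).** The variable $x_t$ has a bounded continuous density $q$. The pair $X_{t,h}$ has a continuous density $q_h$, with $q_h(-u,-v)=q_h(u,v)$ and $q_h(0,0)>0$. For some $\gamma\in(0,1]$,

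- (i) $q_h(u,v)\le Cq(v)$;
- (ii) $|q_h(u,v)-q_h(u',v)|\le Cq(v)|u-u'|^\gamma$;
- (iii) $\int|q_h(u,v)-q_h(u,v')|\,du\le C|v-v'|^\gamma$.

For the median estimator only, $E|x_t|^{1+\gamma}<\infty$.

Let $\Psi_h(s,\vartheta)=E\psi(x_t-s,x_{t-h}-s;\vartheta)$. Lemma 3.1 shows that $\Psi_h(0,\cdot)$ has a unique zero $\theta(h)$, at which its slope is $-\lambda_h<0$. We call $\theta(h)$ the *ratio autocorrelation*; Section 5 compares it with the ordinary autocorrelation $\rho(h)$. Define
$$\xi_{t,h}=\psi(X_{t,h};\theta(h)),\qquad W_h=n_h^{-1/2}\sum_{t=h+1}^T\xi_{t,h},\qquad \Sigma_{hl}=E(W_hW_l).$$

**A3 (non-degeneracy).** For each $h$, $\omega_h^2=\sum_{k\in\mathbb Z}E(\xi_{0,h}\xi_{k,h})>0$.

**A4 (centre).** The centre $\hat\mu$ is the sample median, or satisfies $E(\hat\mu-\mu)^2=O(1/T)$.

Proposition 5.1 verifies A1–A3 for ARMA–GARCH models with outliers. In those models, A4 also covers the sample mean when the variance is finite.

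### 3.2 Population quantities

Restrict $\vartheta$ to a compact interval $K\subset\Theta$. Moving $(u,v)$ by at most $\eta$ changes $\psi$ by at most $\Omega_\eta(u,v)$, where
$$\Omega_\eta=\begin{cases}C\min\{1,\eta/|(u,v)|\}&\text{for }\psi_Q,\psi_P,\\ 2\cdot\mathbf 1\{|v|\le\eta\}+2\cdot\mathbf 1\{|u-\vartheta v|\le C\eta\}&\text{for }\psi_M.\end{cases}$$
By A2(i), every translate of $\Omega_\eta$, evaluated at $X_{t,h}$, has expectation at most $C\eta$.

Call $f$ *regular* if $|f|\le C$ and, for every random vector $X'$ and every $\eta>0$,
$$E|f(X_{t,h})-f(X')|\le C\{\eta+P(|X_{t,h}-X'|>\eta)\}.$$
Translates of $\psi$ are regular with a common constant. So are translates of the envelopes, because their oscillations have bounds of the same form. Differences, products and absolute values preserve regularity. We use three facts repeatedly.

**(F1) Finite windows.** For regular $f$, let $f_t^{(m)}$ be the conditional expectation of $f(X_{t,h})$ given the inputs dated in $(t-m,t]\cup(t-h-m,t-h]$. By A1 and Markov's inequality, $E|f(X_{t,h})-f_t^{(m)}|=O(m^{-\infty})$.

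**(F2) Decoupling.** Split at most four dates into two groups at distance at least $m$. Making the groups independent changes the expectation of a regular function of a pair, or of a product of two such functions, by $O(m^{-\infty})$. To see this, recompute each group, keeping the inputs in its own windows $(t-m,t]$ and drawing all other inputs afresh. The old and new values of $x_t$ have the same approximant.

**(F3) Colouring** (as in Janson, 2004). Consider centred functions of independent inputs, bounded by $M$, whose variances add up to at most $\mathcal V$. If each shares inputs with fewer than $k$ others, they split into $k$ classes of independent variables. By Bernstein's inequality, their sum exceeds $Ck(\sqrt{\mathcal VL}+ML)$ in absolute value with probability at most $2ke^{-L}$.

Let $x^*$ be an independent copy of the process $x$, and let $\psi_0=\psi(\cdot\,;0)$. Let $-\lambda_\infty$ be the slope at zero of $\Psi_\infty(\vartheta)=E\psi(x_0,x_0^*;\vartheta)$.

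**Lemma 3.1.** *Under A1 and A2, uniformly in $h$ and $\vartheta\in K$:*

*(a) $|\Psi_h(s,\vartheta)-\Psi_h(0,\vartheta)|\le C|s|^{1+\gamma/3}$ for $|s|\le1$.*

*(b) $\Psi_h(0,\cdot)$ has a bounded, $\gamma$-Hölder derivative on $K$. It has a negative derivative and a unique zero on $\Theta$.*

*(c) $\theta(h)=O(h^{-\infty})$, $\lambda_h-\lambda_\infty=O(h^{-\infty})$ and $\lambda_\infty>0$.*

*Proof.* (a) The function $\Psi_h(\cdot,\vartheta)$ is even, so it suffices to bound the increment of its derivative from zero.

For the median, $\Psi_h(s,\vartheta)=J(s,(1-\vartheta)s)$, where $J(a,b)=E[\operatorname{sgn}(x_{t-h}-a)\operatorname{sgn}(x_t-\vartheta x_{t-h}-b)]$. The partial derivatives are
$$\partial_aJ=-2\int\operatorname{sgn}(u-\vartheta a-b)\,q_h(u,a)\,du,\qquad \partial_bJ=-2\int\operatorname{sgn}(v-a)\,q_h(\vartheta v+b,v)\,dv.$$
Both are $\gamma$-Hölder by A2.

For the other scores, $|\nabla\psi|\le C/|(u,v)|$ almost everywhere, so
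$$|\partial_s\Psi_h(s,\vartheta)-\partial_s\Psi_h(0,\vartheta)|\le C\iint\frac{|q_h(u+s,v+s)-q_h(u,v)|}{|(u,v)|}\,du\,dv.$$
The regions $|(u,v)|<1/R$ and $|(u,v)|>R$ contribute at most $C/R$. By A2(ii) and (iii), the rest contributes at most $CR^2|s|^\gamma$. Take $R=|s|^{-\gamma/3}$.

(b) Minus the derivative equals, respectively,
$$2\int|v|\,q_h(\vartheta v,v)\,dv,\qquad E\frac{1-w^2}{(1-\vartheta w)^2},\qquad g'(\vartheta).\tag{1}$$
The first is positive because $q_h$ is positive near the origin. It is bounded and Hölder by A2(i), A2(ii) and the moment condition. The other two are positive, with uniformly bounded derivatives on $K$. In each case, $\Psi_h(0,\cdot)$ has opposite signs near the two ends of $\Theta$.

(c) Integrating A2(ii) shows that $q$ is Hölder, so (b) also applies to $\Psi_\infty$. Moreover, $\Psi_\infty(0)=0$, because $\psi_0$ is odd in each argument. By (F2), $\Psi_h(0,\cdot)-\Psi_\infty=O(h^{-\infty})$ uniformly near zero, which gives the claim on $\theta(h)$. Difference quotients with step $\eta$ give $|\lambda_h-\lambda_\infty|\le C\eta^\gamma+\eta^{-1}O(h^{-\infty})$. Take $\eta$ to be an arbitrary negative power of $h$. ∎

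We now fix $K$ so that its interior contains zero and all the $\theta(h)$. The $\lambda_h$ are bounded away from zero and infinity. Put
$$c(k,k')=E[\psi_0(x_0,x_0^*)\psi_0(x_k,x_{k'}^*)],\qquad \Lambda(j)=\sum_{k\in\mathbb Z}c(k,k+j).$$

**Lemma 3.2.** *Under A1 and A2, for every $a>0$,*
$$|E(\xi_{t,h}\xi_{t',l})|\le C_a(1+|t-t'|+|h-l|)^{-a}.\tag{2}$$
*Furthermore,*
$$\Sigma_{hl}=\Lambda(h-l)+O\{\min(h,l,n_h,n_l)^{-1}\},\qquad \sup_{j\ne0}|\Lambda(j)|<\Lambda(0).\tag{3}$$
*If A3 also holds, then $1/C\le\Sigma_{hh}\le C$ whenever $n_h$ exceeds a fixed constant.*

*Proof.* Let $D=|t-t'|+|h-l|\ge10$ and $m=\lfloor D/10\rfloor$. Join two of the dates $t,t-h,t',t'-l$ when they are within distance $m$. If the graph is connected, then $D\le6m$, which is impossible. The same bound follows if the graph consists of two disjoint edges, each joining a date of the first pair to one of the second. Two cases remain.

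- There is no edge between the pairs. Then (F2) gives (2).
- Some date is isolated, say one in the first pair. Then $h>m$. By monotonicity and Lemma 3.1, replacing $\xi_{t,h}$ with $\psi_0(X_{t,h})$ costs $O(m^{-\infty})$. Make the isolated observation independent of the others, using (F2). The expectation is then zero, because that observation is symmetric and $\psi_0$ is odd in it.

This proves (2).

Put $j=h-l$ and $\underline h=\min(h,l)$. If $|k|+|j|\le\underline h/4$, then (F2) gives $E(\xi_{t,h}\xi_{t+k,l})=c(k,k+j)+O(\underline h^{-\infty})$. In particular, $c(k,k+j)$ inherits the bound (2). In $\Sigma_{hl}$, the covariance at offset $k$ has a weight in $[0,1]$ equal to $1+O\{(|k|+|j|)/n_h\}$. Summing over $k$ gives the first part of (3). It also gives $\Sigma_{hh}=\omega_h^2+O(1/n_h)$ and $\omega_h^2\to\Lambda(0)$.

Finally, $\psi_0(u,v)=\operatorname{sgn}(uv)\,\chi(\log|u|-\log|v|)$, where $\chi(r)$ is $1$, $1/\cosh r$ or $e^{-|r|}$. Each of these is a characteristic function. Hence $\psi_0(u,v)=\langle\varphi(u),\varphi(v)\rangle$ for a bounded map $\varphi$ into a real Hilbert space. With $\Gamma_k=E[\varphi(x_0)\otimes\varphi(x_k)]$, we have $c(k,k')=\langle\Gamma_k,\Gamma_{k'}\rangle$, and so
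$$\Lambda(0)=\sum_k\|\Gamma_k\|^2\ge E\psi_0(x_0,x_0^*)^2>0.$$
A non-zero square-summable sequence is not equal to plus or minus one of its shifts. The Cauchy–Schwarz inequality $|\Lambda(j)|\le\Lambda(0)$ is therefore strict for $j\neq0$. Since $\Lambda(j)\to0$, (3) follows. The last claim follows from A3 and $\omega_h^2\to\Lambda(0)>0$. ∎

### 3.3 Linearization with an estimated centre

Set $\kappa=\gamma/20$. We may assume that $N$ exceeds any fixed constant, since the probability bounds below are otherwise trivial.

**Lemma 3.3.** *Assume A1, A2 and A4, and let $\epsilon>0$. Outside an event of probability at most $CN^{-\kappa}$, the following hold for all $h\le H$:*
$$|W_h|\le Cn_h^\epsilon,\qquad |\hat W_h(\theta(h))-W_h|+\big|\sqrt{n_h}\,\lambda_h\{\hat\rho(h)-\theta(h)\}-W_h\big|\le Cn_h^{-2\kappa},\tag{4}$$
$$\sum_{t=h+1}^T|\psi(y_t-\hat\mu,y_{t-h}-\hat\mu;\vartheta)-\xi_{t,h}|\le Cn_h^{1/2+\kappa}\quad\text{for }\vartheta\in\{\theta(h),\hat\rho(h)\}.\tag{5}$$

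*Proof.* We may take $\epsilon\le\kappa/2$. Fix $h$, and write $n=n_h$, $\theta=\theta(h)$ and $r=n^{-1/2+\kappa}$.

For regular $f$, apply (F1) with $m=\lceil n^{\epsilon/2}\rceil$. Each approximant shares inputs with fewer than $6m$ others, whatever the value of $h$. By (F3) with $L=\log^2n$,
$$\Big|\sum_{t=h+1}^T\{f(X_{t,h})-Ef\}\Big|\le Cn^\epsilon\big(1+\sqrt{nEf^2}\big)\tag{6}$$
with probability $1-O(n^{-\infty})$. Taking $f=\psi(\cdot\,;\theta)$ bounds $W_h$.

Cover the square $|s|\le r$, $|\vartheta-\theta|\le r$ by a grid of mesh at most $1/n$, with $O(n^2)$ points. At each grid point, let $f(u,v)=\psi(u-s,v-s;\vartheta)-\psi(u,v;\theta)$. The envelope bound and monotonicity give $Ef^2\le CE|f|\le Cr$. Lemma 3.1 gives $Ef=-\lambda_h(\vartheta-\theta)+O(r^{1+\gamma/3})$.

Apply (6) to $f$, to $|f|$ and to $\Omega_{2/n}(u-s,v-s)$. The envelope extends the resulting bounds to all $s$ in the square, and monotonicity extends them to all $\vartheta$. With probability $1-O(n^{-\infty})$, we thus have, on the whole square, $\sum_t|f(X_{t,h})|\le Cnr$ and
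$$n^{-1/2}\sum_t\psi(x_t-s,x_{t-h}-s;\vartheta)=W_h-\sqrt n\,\lambda_h(\vartheta-\theta)+O\big(n^\epsilon\sqrt r+\sqrt n\,r^{1+\gamma/3}\big).\tag{7}$$
The two remainders are at most $n^{-1/5}$ and $n^{\gamma/15-\gamma/6}=n^{-2\kappa}$. Since the $n_h$ are distinct integers not smaller than $N$, the exceptional probabilities add up to $O(N^{-\infty})$.

Next, $P(|\hat\mu-\mu|>T^{-1/2+\kappa})\le CT^{-\kappa}$. For the sample median, apply (6) to $\operatorname{sgn}(x_t\pm T^{-1/2+\kappa})$ and use $q(0)>0$. In the other case of A4, use Chebyshev's inequality. As $T\ge n$, we can put $s=\hat\mu-\mu$ in (7) for all lags at once.

For large $C'$, the left side of (7) has opposite signs at the two points $\vartheta=\theta+(W_h\pm C'n^{-2\kappa})/(\lambda_h\sqrt n)$. Both are within $r$ of $\theta$ when $n$ is large, and $\hat\rho(h)$ lies between them. This proves (4) and (5). ∎

### 3.4 Gaussian approximation

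Let $Z\sim N(0,\Sigma)$ in $\mathbb R^H$. For a random vector $U$, let
$$d(U,Z)=\sup_R|P(U\in R)-P(Z\in R)|,$$
where $R$ ranges over rectangles with sides parallel to the axes.

We follow the smoothing method of Chernozhukov, Chetverikov and Kato (2013, 2017), with one change. Each lag is smoothed at a scale set by its own sample size, and this removes the dimension from the bound. Given $c\in(0,1)$ and $a,b\in\mathbb R^H$, put $\eta_h=n_h^{-c}$ and
$$\phi(u)=e^{-S(u)},\qquad S(u)=\sum_{h\le H}\big\{e^{(u_h-b_h)/\eta_h}+e^{(a_h-u_h)/\eta_h}\big\}.$$
For $k=1,2,3$, differentiation gives
$$\sum_{h_1,\dots,h_k}\eta_{h_1}\cdots\eta_{h_k}\,|\partial_{h_1\dots h_k}\phi|\le e^{-S}(S+3S^2+S^3)\le C.\tag{8}$$

**Lemma 3.4.** *Assume A1–A3.*

*(a) $d(U,Z)\le\sup_{a,b}|E\phi(U)-E\phi(Z)|+CN^{-c}\log^{3/2}N$.*

*(b) If $|U_h'-U_h|\le Cn_h^{-c}$ for all $h$, outside an event of probability $\pi_0$, then $d(U',Z)\le d(U,Z)+\pi_0+CN^{-c}\log^{3/2}N$.*

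*Proof.* We use Nazarov's inequality (Chernozhukov, Chetverikov and Kato, 2017, Lemma A.1). For a centred Gaussian vector $Y$ in $\mathbb R^p$, $p\geq2$, with variances bounded below, it states that
$$P(Y\le b+r\mathbf 1)-P(Y\le b)\le Cr\sqrt{\log p}.$$

Let $R=\prod_h[a_h,b_h]$. Obtain $R^+$ and $R^-$ by moving both endpoints of side $h$ outwards or inwards by $C_0\eta_h\log n_h$. Group the lags according to $2^j\le n_h<2^{j+1}$. If $Z\in R^+\setminus R^-$, then the coordinates of some group satisfy their constraints in $R^+$ but not those in $R^-$. That group has at most $2^j$ lags. Applying Nazarov's inequality to these coordinates and their negatives,
$$P(Z\in R^+\setminus R^-)\le C\sum_{j:\,2^{j+1}>N}2^{-cj}j^{3/2}\le CN^{-c}\log^{3/2}N.\tag{9}$$
This proves (b).

With $C_0=3$, we have $S\le2\sum_hn_h^{-3}$ on $R^-$, and $S\ge N^3$ outside $R^+$. Hence
$$\mathbf 1_{R^-}-CN^{-2}\le\phi\le\mathbf 1_{R^+}+e^{-N^3}.$$
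Apply this with $R^+$ and $R^-$ in place of $R$, and use (9) with $C_0=6$, to obtain (a). ∎

**Theorem 3.1.** *Under A1–A4, for each of the three estimators, there is a constant $C$ such that, for all $T\geq2$ and $1\le H\le T-1$,*
$$d\Big(\big(\sqrt{T-h}\,\lambda_h\{\hat\rho(h)-\theta(h)\}\big)_{h\le H},\,Z\Big)\le C\,(T-H)^{-\gamma/20}.\tag{10}$$
*For the QML and plug-in estimators, the left side tends to zero as $T\to\infty$ if and only if $T-H\to\infty$.*

*Proof.* By (4) and Lemma 3.4(b), for (10) it suffices to prove $d(W,Z)\le CN^{-1/20}$.

When $H$ is of order $T$, the sum defining $W$ cannot be cut into many nearly independent blocks of time. However, any *two* coordinates have a sparse dependence structure. To use only this, we resample one input at a time, as in Chatterjee (2008), and bound the resulting matrix entry by entry, as in Fang and Koike (2021) and Koike (2023).

*Step 1: finite windows.* Take $\eta_h=n_h^{-1/10}$ and $m_h=\lceil n_h^{1/100}\rceil$. Let $V_h$ be $W_h$ with its summands replaced by their approximants in (F1), with window $m_h$. Then $EV_h=0$ and $E(V_h-W_h)^2=O(n_h^{-\infty})$.

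Let $(Z,Z')$ be centred Gaussian, independent of the inputs, with the covariance of $(W,V)$. By (8),
$$|E\phi(W)-E\phi(V)|+|E\phi(Z)-E\phi(Z')|\le C\sum_h\eta_h^{-1}\{E(V_h-W_h)^2\}^{1/2}=O(N^{-\infty}).$$

*Step 2: interpolation.* Let $\mathcal F_i=\sigma(e_j:j\le i)$. Let $V^i$ be $V$ with $e_i$ replaced by an independent copy $e_i'$. Define
$$D_{i,h}=E(V_h|\mathcal F_i)-E(V_h|\mathcal F_{i-1}),\qquad \Delta_{i,h}=V_h-V_h^i,\qquad Q_{hl}=\sum_iD_{i,h}\Delta_{i,l}.$$
Only finitely many $i$ contribute. Given everything except $e_i$, the variable $D_{i,h}$ has mean zero and $V^i$ is fixed. For bounded $G$, therefore,
$$E\{V_hG(V)\}=\sum_iE[D_{i,h}\{G(V)-G(V^i)\}].\tag{11}$$
As $V$ is bounded, this includes $EQ_{hl}=E(V_hV_l)$.

Put $U_r=\sqrt r\,V+\sqrt{1-r}\,Z'$. Gaussian integration by parts gives
$$2\frac{d}{dr}E\phi(U_r)=r^{-1/2}\sum_hE\{V_h\partial_h\phi(U_r)\}-\sum_{h,l}EQ_{hl}\,E\partial_{hl}\phi(U_r).$$
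Apply (11) to the first sum, conditionally on $Z'$, and expand $\partial_h\phi$ about $U_r$. The linear term is $\sum_{h,l}E\{Q_{hl}\partial_{hl}\phi(U_r)\}$. Using (8) for this term and for the remainder,
$$|E\phi(V)-E\phi(Z')|\le C\,E\max_{h,l}\frac{|Q_{hl}-EQ_{hl}|}{\eta_h\eta_l}+C\sum_iB_i^3,\tag{12}$$
where $B_i$ is any deterministic bound on $\max_h(|D_{i,h}|+|\Delta_{i,h}|)/\eta_h$.

*Step 3: the remainder.* Each input enters at most $2m_h$ summands of $V_h$. Hence $|D_{i,h}|+|\Delta_{i,h}|\le Cm_hn_h^{-1/2}$.

Lag $h$ uses only the first $n_h$ and the last $n_h$ observations. Both quantities therefore vanish unless $\delta(i)=\min(|i|,|T-i|)$ is at most $2n_h$. We may thus take $B_i=C\max\{N,\delta(i)\}^{-39/100}$. Each value of $\delta(i)$ occurs at most four times, so
$$\sum_iB_i^3\le CN^{-17/100}.$$

*Step 4: the quadratic term.* Fix $h,l$. Let $n=\max(n_h,n_l)$, $\underline n=\min(n_h,n_l)$ and $m=\max(m_h,m_l)$. By Step 3, $Q_{hl}$ has at most $C\underline n$ non-zero summands, each bounded by $Cm^2(n\underline n)^{-1/2}$.

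Summand $i$ depends only on $e_i'$ and on those $e_j$ for which $j-i$ is within $m$ of $\{0,\pm h,\pm l\}$. It therefore shares inputs with at most $Cm^2$ others. By (F3),
$$|Q_{hl}-EQ_{hl}|\le Cm^4n^{-1/2}\log^2n$$
with probability $1-O(n^{-\infty})$, while $|Q_{hl}|\le Cm^2$ always. We have $\eta_h\eta_l\ge n^{-1/5}$, and at most $2n$ pairs $(h,l)$ give the same $n$. Summing the exceptional contributions over $n\ge N$, the first term of (12) is at most $CN^{-1/4}$.

Lemma 3.4(a) now gives $d(W,Z)\le CN^{-1/10}\log^{3/2}N$, and (10) follows.

*Step 5: necessity.* Suppose that $N$ is constant along a subsequence. For the QML and plug-in estimators, coordinate $H$ of the vector in (10) is then bounded by a constant. By (F2), however,
$$\operatorname{Var}(Z_H)\to N^{-1}\sum_{t,t'=1}^N\|\Gamma_{t-t'}\|^2>0.$$
Hence $Z_H$ exceeds that constant with probability bounded away from zero. ∎

Two comments are in order. First, for fixed $H$, the theorem says that $\sqrt T\{\hat\rho(h)-\theta(h)\}_{h\le H}$ is asymptotically normal, with covariances
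$$\frac1{\lambda_h\lambda_l}\sum_{k\in\mathbb Z}E(\xi_{0,h}\xi_{k,l}).\tag{13}$$
This is the counterpart of Bartlett's formula for the ratio estimators, and estimating the centre does not affect it. Second, we have not tried to optimize the exponent in (10).

## 4 Simultaneous bands

### 4.1 Confidence bands

We use dependent multipliers, as in Shao (2010), with a block length that varies with the lag. Fix $0<\beta\le1/5$ and put $\ell_h=\lceil n_h^\beta\rceil$. Let $\hat\xi_{t,h}=\psi(y_t-\hat\mu,y_{t-h}-\hat\mu;\hat\rho(h))$. With independent standard normal variables $G_j$, define
$$Z_h^*=(n_h\ell_h)^{-1/2}\sum_{t=h+1}^T\hat\xi_{t,h}(G_{t+1}+\dots+G_{t+\ell_h}).$$
Let $\hat\Sigma$ be the covariance of $Z^*$ given the data. Let $\hat c$ be the conditional $1-\alpha$ quantile of $\max_{h\le H}|Z_h^*|/\hat\Sigma_{hh}^{1/2}$. The band is
$$\mathcal B_h=\{\vartheta:|\hat W_h(\vartheta)|\le\hat c\,\hat\Sigma_{hh}^{1/2}\}.$$
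Each $\mathcal B_h$ is an interval, and no estimate of $\lambda_h$ is needed.

**Theorem 4.1.** *Under A1–A4, there are $C,\kappa'>0$ such that, for all $1\le H\le T-1$,*
$$\big|P\{\theta(h)\in\mathcal B_h\text{ for all }h\le H\}-(1-\alpha)\big|\le C(T-H)^{-\kappa'}.$$

*Proof.* Define $n$ and $\underline n$ as in Step 4, and put $\ell=\max(\ell_h,\ell_l)$. Then
$$\hat\Sigma_{hl}=(n\underline n)^{-1/2}\sum_{t,t'}k_{tt'}\hat\xi_{t,h}\hat\xi_{t',l},$$
where $k_{tt'}$ is the number of common multipliers divided by $\sqrt{\ell_h\ell_l}$. These weights lie in $[0,1]$, vanish for $|t-t'|\ge\ell$, and satisfy $1-k_{tt'}\le C(|t-t'|+|h-l|)/\ell$. We make three replacements.

1. Replace $\hat\xi$ by $\xi$. By (5) and boundedness, the double sum changes by at most $C\ell\min(n^{1/2+\kappa},\underline n)\le C\ell n^{1/4+\kappa/2}\underline n^{1/2}$. After normalization, this is at most $Cn^{-1/40}$.
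2. Replace the products by their expectations. For each offset $t-t'$, use (F1) with $m=\lceil n^{1/100}\rceil$, and then (F3). With probability $1-O(n^{-\infty})$, the total normalized change is at most $C\ell m^2n^{-1/2}\log^2n$.
3. Replace the weights by one. By (2), this costs at most $C/\ell$.

Let $c=\min(\beta,1/40)$. Outside an event of probability $CN^{-\kappa}$, we obtain
$$|\hat\Sigma_{hl}-\Sigma_{hl}|\le C\max(n_h,n_l)^{-c}\quad\text{for all }h,l\le H.\tag{14}$$
Given the data, interpolate between $Z^*$ and $Z$ as in Step 2, now with $\eta_h=n_h^{-c/4}$ and with Gaussian integration by parts for both vectors. By (8) and (14), the expectations of $\phi$ differ by at most $CN^{-c/2}$. Lemma 3.4(a) gives $d(Z^*,Z)\le CN^{-c/8}$, conditionally on the data.

Similarly, $d((\hat W_h(\theta(h)))_h,Z)\le CN^{-\kappa}$, by (4) and the proof of Theorem 3.1. By (4) and Gaussian tail bounds, coordinate $h$ of both vectors is at most $Cn_h^{c/2}$ for all $h$, outside an event of probability $CN^{-\kappa}$. Multiplying it by $(\Sigma_{hh}/\hat\Sigma_{hh})^{1/2}$ thus changes it by $O(n_h^{-c/2})$, and Lemma 3.4(b) applies.

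Let $F_Z$ be the continuous distribution function of $\max_h|Z_h|/\Sigma_{hh}^{1/2}$. We have shown that the distribution function of $\max_h|\hat W_h(\theta(h))|/\hat\Sigma_{hh}^{1/2}$ is uniformly within $\epsilon_N=CN^{-\kappa'}$ of $F_Z$. With probability at least $1-\epsilon_N$, so is the conditional distribution function defining $\hat c$. On that event, $\hat c$ lies between the $1-\alpha-2\epsilon_N$ and $1-\alpha+2\epsilon_N$ quantiles of $F_Z$. The coverage bound follows. ∎

### 4.2 The largest error

For the maximum, even the condition $T-H\to\infty$ can be dropped. Put $\tau^2=\Lambda(0)/\lambda_\infty^2$.

**Theorem 4.2.** *Under A1–A4, for every sequence $H\to\infty$ with $H\le T-1$, and every real $x$,*
$$P\Big(\max_{h\le H}\frac{(T-h)\{\hat\rho(h)-\theta(h)\}^2}{\tau^2}\le2\log H-\log(\pi\log H)+x\Big)\to\exp(-e^{-x/2}).$$

*Proof.* Fix $N_0$. The terms with $n_h<N_0$ are bounded in probability. For the median, this holds because they involve boundedly many ratios, $x_t$ has a density, and $\hat\mu$ is consistent. These terms can therefore be discarded. By Theorem 3.1, the remaining errors can be replaced by $Z_h/\lambda_h$ at a cost $CN_0^{-\kappa}$. Since $N_0$ is arbitrary, it suffices to treat these Gaussian variables.

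Their variances are bounded. For small enough $\epsilon>0$, a union bound discards the at most $2H^\epsilon$ lags with $\min(h,n_h)<H^\epsilon$. There remain $H'\sim H$ lags. By Lemmas 3.1 and 3.2, their variances are $\tau^2+O(H^{-\epsilon})$. Their correlations satisfy $|r_{hl}|\le r<1$ for $h\ne l$, and $\sum_l|r_{hl}|\le C$.

For standard normal variables $Y_h$ with such correlations, the normal comparison inequality (Leadbetter, Lindgren and Rootzén, 1983, Section 11.1) states that
$$\big|P(\max_h|Y_h|\le u)-\{2\Phi(u)-1\}^{H'}\big|\le C_r\sum_{h<l}|r_{hl}|e^{-u^2/(1+r)}.$$
When $u^2=2\log H-\log(\pi\log H)+x+o(1)$, the right side is at most $H^{1-2/(1+r)+o(1)}\to0$. Also, $2H'\{1-\Phi(u)\}\to e^{-x/2}$. ∎

## 5 Illustrations

### 5.1 ARMA–GARCH processes with outliers

Consider
$$x_t=\sum_{i\ge0}c_i\zeta_{t-i}+\sum_{i\ge0}d_i\delta_{t-i},\qquad \zeta_t=\sigma_t\varepsilon_t,\qquad \sigma_t^2=\alpha_0+\alpha_1\zeta_{t-1}^2+\alpha_2\sigma_{t-1}^2,\tag{15}$$
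under the following conditions.

- The coefficients $c_i$ and $d_i$ decay geometrically, and $c_0=1$.
- The sequences $(\varepsilon_t)$ and $(\delta_t)$ are independent of each other, i.i.d. and symmetric. Each has a finite moment of some positive order.
- The density $p$ of $\varepsilon_t$ is bounded and Hölder, with $p(0)>0$. Also, $P(\delta_t=0)>0$.
- We have $\alpha_0>0$, $\alpha_1,\alpha_2\ge0$ and $E\log\pi_t<0$, where $\pi_t=\alpha_1\varepsilon_t^2+\alpha_2$. This is the strict stationarity condition of Nelson (1990).

The second sum in (15) represents additive outliers or temporary changes. Linear ARMA processes, integrated GARCH errors and Cauchy innovations are all included.

**Proposition 5.1.** *Model (15) satisfies A1–A3 for the QML and plug-in estimators. It does so for the median estimator if $x_t$ has a moment of order larger than one.*

*Proof.* Choose $\nu\in(0,1]$ such that $\varepsilon_t$ and $\delta_t$ have moments of order $\nu$ and $E\pi_t^{\nu/2}<1$. We have $\sigma_t^2=\alpha_0\sum_{j\ge0}\pi_{t-1}\cdots\pi_{t-j}$. Truncating this series and those in (15) makes $E|x_t-x_t^{(m)}|^\nu$ geometrically small, which proves A1.

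We need two further observations.

*Sensitivity.* For $k\ge1$, $\sigma_k^2$ equals $\alpha_1\pi_1\cdots\pi_{k-1}\zeta_0^2$ plus a positive term free of $\zeta_0$. Hence $\sigma_k$, $x_k$ and $x_k-\zeta_k$ are Lipschitz in $\zeta_0$. Their Lipschitz constant $L_k$ depends only on $\varepsilon_1,\dots,\varepsilon_k$, and $EL_k^\nu$ decays geometrically.

*Small values.* Suppose that, at some early date, the volatility and the discounted sum of past absolute shocks are bounded. Suppose also that, over a long subsequent stretch, $\delta_t=0$ and $|\varepsilon_t|$ is small. This event has positive probability. As $\alpha_2<1$, the volatility stays bounded on it. Thus any fixed finite collection of the variables $x_t$ and $\zeta_t$ is arbitrarily small with positive probability.

To verify A2, condition on all inputs except $\varepsilon_0$ and $\varepsilon_h$. The density of $(x_h,x_0)$ is then $f_0(v)f_h(u|v)$. Both factors are location–scale versions of $p$, with scale at least $\sqrt{\alpha_0}$. Taking expectations gives continuity, (i) and (ii). Symmetry is clear, and the small-value event gives $q_h(0,0)>0$.

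For (iii), note that $\int|p(u)-bp(bu+a)|\,du\le C(|a|+|b-1|)^{\gamma'}$ for some $\gamma'\in(0,\nu]$. This follows by using Hölder continuity on $[-R,R]$, using the moment bound outside it, and optimizing $R$. Consequently,
$$\int|f_h(u|v)-f_h(u|v')|\,du\le C(L_h|v-v'|)^{\gamma'}.$$
Since $f_0$ is bounded and Hölder, (iii) follows on taking expectations.

For A3, fix $h$ and use the decomposition of Gordin (1969). By (F1), $R_t=\sum_{k\ge1}E(\xi_{t+k,h}|\mathcal F_t)$ converges in $L^2$. The sequence $\xi_{t,h}+R_t-R_{t-1}$ is a martingale difference with variance $\omega_h^2$. If $\omega_h^2=0$, then $\xi_{t,h}=R_{t-1}-R_t$.

For the median, $\xi_{t,h}=\pm1$, so $e^{\mathrm i\pi R_t}=-e^{\mathrm i\pi R_{t-1}}$. This contradicts the ergodicity of the two-step shift of the inputs.

For the other scores, changing $\zeta_0$ by $\Delta$ changes $\xi_{k,h}$, $k\ge1$, by at most
$$C\{(L_k+L_{k-h})|\Delta|/|x_k|\}^{\nu/4},$$
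where $L_0=1$ and $L_j=0$ for $j<0$. The conditional density of $x_k$ given $\mathcal F_0$ is bounded. By the Cauchy–Schwarz inequality, $R_0$ therefore changes by at most $C_h|\Delta|^{\nu/4}$. If $x_0'$ is obtained by redrawing $\varepsilon_0$, it follows that
$$|\psi(x_0,x_{-h};\theta(h))-\psi(x_0',x_{-h};\theta(h))|\le C_h|x_0-x_0'|^{\nu/4}\quad\text{a.s.}$$
With positive probability, $x_{-h}$ and $x_0-\zeta_0$ are arbitrarily small. Since $p(0)>0$, there is then positive conditional probability that $x_0/x_{-h}$ is near $1$ and $x_0'/x_{-h}$ is near $-1$. The left side is then near $2$ while the right side is small, a contradiction. ∎

### 5.2 White noise

Suppose that the signs of $x_t$ are i.i.d., symmetric and independent of the magnitudes. This includes GARCH noise with independent symmetric additive outliers. Then $\theta(h)=0$, and the variables $\xi_{t,h}$ are mutually orthogonal. Hence $\Sigma$ is diagonal, with $\Sigma_{hh}=E\psi_0(X_{t,h})^2$.

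No bootstrap is needed in this case. Write $\hat\psi_{t,h}=\psi_0(y_t-\hat\mu,y_{t-h}-\hat\mu)$. By (5) and (6), $n_h^{-1}\sum_t\hat\psi_{t,h}^2$ can replace $\hat\Sigma_{hh}$ in the proof of Theorem 4.1. Under A1–A4, the significance band
$$\frac{|\sum_t\hat\psi_{t,h}|}{(\sum_t\hat\psi_{t,h}^2)^{1/2}}\le\Phi^{-1}\Big(\frac{1+(1-\alpha)^{1/H}}2\Big),\qquad h\le H,$$
therefore has joint coverage $1-\alpha+O\{(T-H)^{-\kappa'}\}$. This self-normalization is used for sample autocorrelations by Dalla, Giraitis and Phillips (2022), and the critical value by Hassler, Pohle and Zahn (2025).

For i.i.d. noise with density $p$, (1) and (13) give the asymptotic variances
$$\frac1{\{2p(0)E|\varepsilon_t|\}^2},\qquad \frac{Ew^2}{(1-Ew^2)^2},\qquad \frac{Ez^2}{g'(0)^2}.$$
For Gaussian noise, these are the values $\pi^2/4$, $2$ and $2.06$ of MR. In general they depend on $p$, because two independent non-Gaussian variables do not form an elliptical pair. For example, the variance for the median is $\pi^4/64\approx1.52$ under Student-3 noise, which is of Pearson type VII. It is $9\pi^4/256\approx3.42$ under the semicircle law, which is of Pearson type II.

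### 5.3 Ratio autocorrelations and ordinary autocorrelations

For a Gaussian ARMA process, $x_t/x_{t-h}$ is Cauchy with location $\rho(h)$ and scale $\{1-\rho(h)^2\}^{1/2}$. Hence $\theta(h)=\rho(h)$ for all three estimators, provided that the plug-in uses the exact link. Theorem 3.1 thus proves the conjecture of MR in this case. For the median, the arcsine formula gives
$$\tau^2=\sum_{k\in\mathbb Z}\arcsin^2\rho(k),$$
to be compared with $\sum_k\rho(k)^2$ for sample autocorrelations. At long lags, $\pi^2/4$ is therefore the largest possible ratio of the two variances.

For an uncontaminated AR(1) process with the GARCH errors of (15), the median has $\theta(h)=c_1^h$. Indeed, $x_t-c_1^hx_{t-h}$ is symmetric given $\mathcal F_{t-h}$.

In general, however, $\theta(h)$ cannot be replaced by $\rho(h)$. Take $x_t=\varepsilon_t+\varepsilon_{t-1}+\varepsilon_{t-2}$, so that $\rho(2)=1/3$. Let $\varepsilon_t=e^{bA_t}A_t'$, with independent standard normal $A_t$ and $A_t'$.

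As $b\to\infty$, one of the five innovations in $X_{t,2}$ dominates the rest. The ratio $x_t/x_{t-2}$ then converges in law to a variable taking the values $-\infty,0,1,\infty$ with probabilities $\frac15,\frac25,\frac15,\frac15$. The three values of $\theta(2)$ tend to $0$, $1/4$ and $g^{-1}(1/5)\approx0.51$. For large $b$, none of the estimators is consistent for $\rho(2)$, although the innovations are symmetric and have all moments.

## 6 Conclusions

For symmetric short-memory series, the three ratio correlograms are jointly approximately Gaussian as long as the number of ratios at the last lag diverges. This holds with non-zero autocorrelations, an estimated centre, GARCH errors and outliers. It yields feasible simultaneous bands for the ratio autocorrelations, which are the ordinary autocorrelations when the series is Gaussian and the plug-in uses the exact link.

Our results do not cover long memory, asymmetric distributions or discontinuous densities. The best exponent in (10) remains open, and the finite-sample coverage of the bands has not been studied here.
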